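# How Many Steps Can Hedges' Publication Bias Model Bear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hedges' model corrects a meta-analysis for publication bias by weighting the studies with a step function of their one-sided *p*-values. Moss showed that every confidence set for the mean effect or the heterogeneity then has infinite diameter with positive probability. We find how many steps it takes to raise this probability to the nominal coverage $1-\alpha$. Consider $N$ studies with equal standard errors, a fixed true parameter, and a model with $K$ monotone steps, where $K$ is at least a fixed positive power of $N$. With unknown cutoffs, the threshold is $K\asymp(N\log N)^{2/5}$. Far above it, every confidence set has infinite diameter with probability at least $1-\alpha-o(1)$, even if there is no publication bias. Far below it, the best attainable length for the mean is of order $K^{5/4}N^{-1/2}$. With known, well-spread cutoffs, the threshold is $(N\log N)^{1/2}$ and the length is of order $KN^{-1/2}$. For known cutoffs on a regular quantile grid, we find the exact limiting probability at the threshold. Without monotonicity the logarithms disappear, and the thresholds then also hold for unequal standard errors in a compact range, provided all true effects are zero.

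## 1 Introduction

A meta-analysis can only combine the studies that were published, and publication tends to favour small *p*-values. Selection models address this by letting the probability of publication depend on the *p*-value. In the model of Hedges (1992), that probability is a step function.

Moss (2019) proved that every confidence set for the mean effect or the heterogeneity in this model has infinite diameter with positive probability. His theorem does not say how large the probability is. He also observes that the model approximates any monotone selection function when it is given enough steps. Adding steps is therefore a natural protection against misspecification.

This note determines the price of that protection. For studies with equal standard errors, and cutoffs that are unknown or well spread, we find a threshold $K^*$ for the number of steps $K$. When $K/K^*\to\infty$, Moss' positive probability can be replaced by $1-\alpha-o(1)$ at every fixed parameter (Theorem 5). When $K/K^*\to0$, it cannot be replaced by any positive constant (Theorem 8). Provided $K$ is at least a fixed power of the number of studies, we also find the optimal length of confidence sets below the threshold (Theorems 6 and 8). Finally, in Moss' version of the model, with cutoffs on a quantile grid, we find the exact limit at the threshold (Theorem 9).

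## 2 Hedges' model with many steps

Study $i=1,\ldots,N$ reports an estimate $x_i$ with known standard error $\sigma_i$. Before selection, $x_i$ is normal with mean $\theta\in\mathbb R$ and variance $\sigma_i^2+\tau^2$, where $\tau\ge0$. The one-sided *p*-value is a decreasing function of $z_i=x_i/\sigma_i$, so we write the selection function as $w(z)$. The published $z_i$ are independent, with densities proportional to $g_iw$, where

$$g_i(z)=\exp(a_iz-b_iz^2/2),\qquad a_i=\frac{\theta\sigma_i}{\sigma_i^2+\tau^2},\qquad b_i=\frac{\sigma_i^2}{\sigma_i^2+\tau^2}.\tag{2.1}$$

The unknown function $w\ge0$ is a step function with at most $K$ steps, and is not zero on all of them. The points separating the steps are the *cutoffs*. It makes no difference whether zero weights are allowed, since the densities for $w+\varepsilon$ converge in $L^1$ to those for $w$ as $\varepsilon\downarrow0$.

The weights are *monotone* if $w$ must be non-decreasing in $z$, and *free* otherwise. The cutoffs are either *known* or *unknown*. Moss uses monotone weights and known cutoffs, while Vevea and Hedges (1995) use free weights. Table 1 defines a threshold $K^*$, a rate $r$ and a factor $L$ for each of the four models. In every row, $r/L$ is a positive power of $K/K^*$.

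**Table 1.** The four models.

| Weights | Cutoffs | $K^*$ | $r$ | $L$ |
|---|---|---|---|---|
| Monotone | Known | $(N\log N)^{1/2}$ | $KN^{-1/2}$ | $(\log N)^{1/2}$ |
| Monotone | Unknown | $(N\log N)^{2/5}$ | $K^{5/4}N^{-1/2}$ | $(\log N)^{1/2}$ |
| Free | Known | $N^{1/2}$ | $KN^{-1/2}$ | $1$ |
| Free | Unknown | $N^{2/5}$ | $K^{5/4}N^{-1/2}$ | $1$ |

All limits are taken as $N\to\infty$, under three **standing assumptions**.

1. The true parameter $(\theta_0,\tau_0,w_0)$ is fixed and belongs to the model, and $w_0$ is positive on its rightmost step. We write $P$ for the true law of the sample.
2. The $\sigma_i$ lie in a fixed compact subinterval of $(0,\infty)$.
3. We have $K\ge N^\omega$ for some fixed $\omega\in(0,1)$.

The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the parameter value being tested. Our lower bounds also need one of the following conditions.

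- **(E)** All $\sigma_i$ equal a fixed $\sigma$.
- **(O)** The weights are free and $\theta_0=\tau_0=0$.

Under either condition, the $z_i$ have a common true density $p\propto g_0w_0$, where $g_0(z)=\exp(a_0z-b_0z^2/2)$ and $b_0>0$.

Models with many steps have been used before. Dear and Begg (1992) and Rufibach (2011), working with two-sided *p*-values, use about $N/2$ steps placed by the data. Rufibach proposes an approximate profile likelihood interval for $\theta$ and leaves its rigorous justification open. Andrews and Kasy (2019) show that variation in the $\sigma_i$ can identify a nonparametric $w$. Under (E) it is elementary that an unrestricted $w$ absorbs changes in $\theta$. Our question is how many steps are needed to absorb them in a sample of size $N$.

## 3 Confidence sets of infinite diameter

**Definition 1.** Let $\alpha\in(0,1)$. A possibly randomized *confidence set of level $\alpha$* for $\theta$, $\tau$ or $(\theta,\tau)$ covers its target with probability at least $1-\alpha$ under every $(\theta,\tau,w)$ in the model. Following Moss, its *diameter* $D$ is the supremum of the norms of its elements, and is assumed to be measurable.

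Thus $D=\infty$ means that the set is unbounded. No general lower bound on $P(D=\infty)$ can exceed $1-\alpha$, since a confidence set may be empty with probability $\alpha$.

**Definition 2.** Known cutoffs are *well spread* if, for some $C$ and all large $N$, every $z$ with $|z|\le\log N$ lies in a step of length at most $C(1+z^2)/K$.

For example, the $k/K$-quantiles of the Cauchy distribution are well spread. So are those of any density bounded below by $c/(1+z^2)$.

To make a false parameter imitate the true one, we approximate the ratio of their normal densities by a step function. When the cutoffs are unknown, we can choose them at random so that the approximation is exact on average.

**Lemma 3.** *Let $G$ be continuous and monotone on $[z_-,z_+]$, and let $\nu$ be a finite measure there. There is a random monotone step function $W$, with at most two jumps and with $W(z_\pm)=G(z_\pm)$, such that $EW(z)=G(z)$ for all $z$ and $\int W\,d\nu=\int G\,d\nu$ almost surely.*

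Fix $\gamma>1$ and put $T=\gamma(2\log N/b_0)^{1/2}$.

**Lemma 4.** *Assume (E) or (O), and let the cutoffs be unknown or well spread. Let $a\in\mathbb R$ and $b\ge0$, which may depend on $N$, satisfy*
$$\Delta:=|a-a_0|+|b-b_0|\le\log N.$$
*If the weights are monotone, assume also that*
$$a_0-a\ge(T+1)|b-b_0|.\tag{3.1}$$
*For large $N$ there is a random selection function $w$, allowed by the model, such that $e^{az-bz^2/2}w(z)$ can be normalized to a distribution $Q_w$ and*
$$\mathrm{TV}(EQ_w^N,P)\le C\Delta/r+o(1).$$
*Here $\mathrm{TV}$ is the total variation distance, and $C$ does not depend on $(a,b)$.*

Both lemmas are proved in the appendix.

**Theorem 5.** *Assume (E) or (O), and let the cutoffs be unknown or well spread. If $K/K^*\to\infty$, then every sequence of level $\alpha$ confidence sets for $\theta$, $\tau$ or $(\theta,\tau)$ satisfies*
$$\liminf_{N\to\infty}P(D=\infty)\ge1-\alpha.$$

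*Proof.* Apply Lemma 4 with $b=0$. Take $a=a_0-(T+1)b_0$ for monotone weights and $a=0$ for free weights. Then $\Delta\le CL=o(r)$, so $\mathrm{TV}(EQ_w^N,P)\to0$.

Now fix a large $N$ and a realization of $w$. We use the argument of Gleser and Hwang (1987). For monotone weights, (E) holds and $a<0$. We follow the likelihood ridge used by Moss and put $\tau_k^2=k$ and $\theta_k=a(\sigma^2+k)/\sigma$. For free weights, put $\tau_k=k$ and $\theta_k=-k$.

In both cases $|\theta_k|$ and $\tau_k$ tend to infinity, while $(a_i,b_i)\to(a,0)$ for every $i$. For monotone weights, the unnormalized densities are dominated by the integrable function $e^{az}w$. For free weights, $w$ is an integrable step function and so has bounded support. By dominated convergence, the law of the sample under $(\theta_k,\tau_k,w)$ tends to $Q_w^N$ in total variation.

Let $\mathcal A_k$ be the event that the $k$th parameter value is covered. If infinitely many $\mathcal A_k$ occur, then $D=\infty$. Hence
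$$Q_w^N(D=\infty)\ge\limsup_kQ_w^N(\mathcal A_k)\ge1-\alpha.\tag{3.2}$$
Averaging over $w$ completes the proof. ∎

The theorem includes $w_0\equiv1$, where no study is ever suppressed. Below the threshold, the same construction bounds the length of confidence sets from below.

**Theorem 6.** *Assume (E), let the cutoffs be unknown or well spread, and let $K\le K^*$. For every $\varepsilon>0$ there is a $c>0$ such that, for large $N$:*

*(i) every level $\alpha$ confidence set for $\theta$ contains $\theta_0-cr$ with $P$-probability at least $1-\alpha-\varepsilon$;*

*(ii) every level $\alpha$ confidence set for $\tau^2$ contains $\tau_0^2+cr/L$ with $P$-probability at least $1-\alpha-\varepsilon$.*

*Proof.* For (i), take $b=b_0$ and $a=a_0-cr\sigma/(\sigma^2+\tau_0^2)$. For (ii), take $b=\sigma^2/(\sigma^2+\tau_0^2+cr/L)$, with $a=a_0-(T+1)(b_0-b)$ for monotone weights and $a=a_0$ for free weights. In each case Lemma 4 applies with $\Delta\le Ccr$. Every $Q_w$ belongs to the model and has the stated value of $\theta$ or $\tau^2$. That value is therefore covered with $EQ_w^N$-probability at least $1-\alpha$. Now take $c$ small. ∎

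## 4 Confidence sets of finite diameter

We next construct a joint confidence set $\mathcal C$ that attains these bounds. It needs neither (E) nor (O), and known cutoffs need not be well spread. The idea is that, between cutoffs, the log-density of $z_i$ has slope $\ell_i(z)=a_i-b_iz$ whatever $w$ is.

For each integer $m\ge2$, cut the window $[m,m+1)$ into cells of equal length $h$ in two ways. The *coarse array* has $h=1/m$, and the *fine array* has $h=1/(mK)$. If the cutoffs are known, delete from the fine array the cells that contain a cutoff.

Fix an array and a candidate $(\theta,\tau)$. Let $M$ be the number of cells, and $n$ the smallest number of studies in a cell. Ignore the array if $n<2$. Otherwise keep the $n$ studies with the smallest indices in each cell. For a kept study in a cell $I$ with right half $I^+$, define
$$\pi_i=\frac{\int_{I^+}g_i}{\int_Ig_i},\qquad y_i=1[z_i\in I^+]-\pi_i.$$
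Let $\bar y$ be the mean of the $y_i$. Let $U$ be the mean of $y_iy_{i'}$ over the $Mn(n-1)$ ordered pairs of distinct kept studies that share a cell. Put
$$t^2=\frac{2m(m-1)}{\alpha},\qquad\beta=\frac{t^2}{nM^{1/2}},\qquad\zeta=\min\Big(1,\;h\max_i\sup_{[m,m+1]}|\ell_i|\Big).$$

The candidate is excluded from $\mathcal C$ if, for some $m$, one of the following rules applies.

- **(R1)** The weights are monotone, and the coarse array has $\bar y<-t(Mn)^{-1/2}$.
- **(R2)** The cutoffs are known, and the fine array has $|\bar y|>t(Mn)^{-1/2}$.
- **(R3)** The cutoffs are unknown, and the fine array has $\bar y^2>4U/m+4\zeta^2/n+6\beta$.

Rule (R3) does not try to locate the cutoffs. They can disturb only a fraction $1/m$ of the cells, whereas a wrong slope disturbs them all. Comparing the squared mean with the mean square distinguishes these two situations.

**Lemma 7.** *In each of the four models, $\mathcal C$ has level $\alpha$ for every $N$, $K$ and $\sigma_1,\ldots,\sigma_N$.*

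**Theorem 8.** *In each of the four models, if $K/K^*\to0$, then*
$$\sup_{(\theta,\tau)\in\mathcal C}|\theta-\theta_0|=O_P(r),\qquad\sup_{(\theta,\tau)\in\mathcal C}(\tau^2-\tau_0^2)^+=O_P(r/L).$$
*In particular, $P(D=\infty)\to0$.*

The proofs are in the appendix. The projections of $\mathcal C$ are confidence sets for $\theta$ and $\tau$. Hence the thresholds in Theorem 5 and both rates in Theorem 6 are optimal, including the logarithms.

In Moss' version of the model we can describe the transition exactly. The proof is again in the appendix.

**Theorem 9.** *Assume (E), monotone weights and known cutoffs. Let $\eta$ be a continuous density with $\eta(z)\ge c/(1+z^2)$. Let the cutoffs be the jumps of $w_0$ together with the $k/K'$-quantiles of $\eta$, $0<k<K'$, so that $K=K'+O(1)$. If $(N\log N)^{1/2}/K\to\kappa\in(0,\infty)$, then*
$$\inf P(D=\infty)\longrightarrow\Phi\big(\Phi^{-1}(1-\alpha)-\kappa s\big),\qquad s^2=\frac{b_0}{6}\int\frac{p(z)}{\eta(z)^2}\,dz.$$
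*The infimum is over all level $\alpha$ confidence sets for $\theta$. The limit is the same for $\tau$ and for $(\theta,\tau)$.*

**Example 10.** Let $\theta_0=\tau_0=0$ and $w_0\equiv1$, and use Cauchy quantiles. Then $p$ is standard normal and $s^2=\pi^2\int(1+z^2)^2p(z)\,dz/6=\pi^2$. For $\alpha=0.05$, the limit is about $0.07$, $0.53$ and $0.80$ when $K/K^*$ tends to $1$, $2$ and $4$, respectively.

## 5 Remarks

Not knowing the cutoffs costs a factor $K^{1/4}$ in length. Fourth-root rates of this kind are familiar from tests of sparsity (Carpentier & Verzelen, 2019) and from adaptive intervals in the two-groups model (Wang, Chai & Gao, 2026). Rule (R3) is a sparsity test in that spirit. With free weights and unknown cutoffs, our problem is also related to testing whether a distribution is a histogram with $K$ pieces. Canonne, Diakonikolas, Kane and Liu (2022) determine the worst-case sample size for that problem up to logarithms. At separation $1/K$, their formula contains a term of order $K^3$, whereas our threshold at a fixed density corresponds to $N\asymp K^{5/2}$.

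The bound $1-\alpha$ near a point of non-identification goes back to Gleser and Hwang (1987) and Dufour (1997). Bertanha and Moreira (2020) treat its extension to mixtures. Lemma 4 uses the standard second moment method (Ingster & Suslina, 2003). The integral in Theorem 9 is the quantization integral of Bennett (1948).

Our lower bounds for monotone weights require equal standard errors. Together with Theorem 8, they show that this design is least favourable in order. We do not expect them to hold when the standard errors vary appreciably, since that variation carries information of its own. The constants in $\mathcal C$ are conservative, and the set is meant to establish sharpness rather than to be used in practice. We have not determined the exact limit at the threshold for unknown cutoffs.

## Appendix

*Proof of Lemma 3.* We use the decomposition of a centred law into centred two-point laws, known from the Skorokhod embedding (Durrett, 2019). We may assume that $G$ is not constant. Let $X$ have distribution function $F=\{G-G(z_-)\}/\{G(z_+)-G(z_-)\}$, and put
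$$G_x=G(z_-)+\{G(z_+)-G(z_-)\}1_{[x,z_+]},\qquad y(x)=\int(G_x-G)\,d\nu.$$
Then $EG_X=G$ and $Ey(X)=0$. Let $e=Ey(X)^+=Ey(X)^-$. If $e=0$, take $W=G_X$.

Otherwise, with probability $\Pr(y(X)=0)$, draw $X$ conditionally on $y(X)=0$ and take $W=G_X$. With the remaining probability, draw $(x_1,x_2)$ according to the measure
$$e^{-1}\{y(x_1)-y(x_2)\}\,1[y(x_1)>0>y(x_2)]\,dF(x_1)\,dF(x_2),$$
whose total mass is $\Pr(y(X)\ne0)$, and take
$$W=\frac{y(x_1)G_{x_2}-y(x_2)G_{x_1}}{y(x_1)-y(x_2)}.$$
This is a convex combination of $G_{x_1}$ and $G_{x_2}$, and $\int(W-G)\,d\nu=0$. Integration gives
$$EW=E[G_X;y(X)=0]+E[G_X;y(X)<0]+E[G_X;y(X)>0]=G.\qquad∎$$

*Proof of Lemma 4.* Put $g(z)=e^{az-bz^2/2}$, $G=g_0/g$ and $d\nu=gw_0\,dz$. Then
$$(\log G)'(z)=a_0-a-(b_0-b)z.\tag{A.1}$$

*Construction.* For known cutoffs, let $I_j$ be the steps that meet $[-T,T]$. On $I_j$, let $W$ be the $\nu$-average of $G$, or any value of $G$ on $I_j$ if $\nu(I_j)=0$.

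For unknown cutoffs, let $I_j$ be those intervals between consecutive $k/\lfloor K/4\rfloor$-quantiles of the Cauchy distribution that meet $[-T,T]$. Split one of them if necessary, so that $G$ is monotone on each. Draw $W$ from Lemma 3, independently on each $I_j$.

In both cases, for large $N$, the union $J=[l,u)$ of the $I_j$ lies in $[-T-1,T+1]$, and
$$|I_j|\le C(1+z^2)/K\le1\quad\text{for all }z\in I_j.\tag{A.2}$$
Put $W=0$ to the left of $J$. To the right of $J$, put $W=G(u)$ for monotone weights and $W=0$ for free weights. Let $w=Ww_0$.

With known cutoffs, $w$ jumps only at cutoffs. With unknown cutoffs, it has at most $K/2+O(1)$ jumps. Under (3.1), $G$ is non-decreasing on $[-T-1,T+1]$, so $W$ is non-decreasing. Thus $w$ is allowed by the model.

*Tails.* By construction, $\int_{I_j}gw=\int_{I_j}g_0w_0$ for every $j$. Both $P(z_1\notin J)$ and $g_0(u)$ are at most $N^{-\gamma^2+o(1)}=o(1/N)$. For monotone weights, the slope of $\log g$ on $[u,\infty)$ is at most $a-bu\le a_0-b_0u\le-1$, so $\int_u^\infty gw\le Cg_0(u)$. Hence $Q_w$ exists, and $Q_w(J^c)=o(1/N)$ uniformly in $w$.

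At a cost of $o(1)$ in total variation, we may therefore condition every observation on $J$. The conditioned densities are $\tilde p$ and $\tilde p(1+\varphi)$, where
$$\varphi=W/G-1,\qquad\int_{I_j}\varphi\tilde p=0.$$

*Divergence.* On $I_j$, the values of $W$ lie in the range of $G$. Since $\Delta T^3/K\to0$, (A.1) and (A.2) give
$$|\varphi(z)|\le C\Delta(1+|z|)^3/K,\qquad z\in J.\tag{A.3}$$
Also $\tilde p(z)\le Ce^{-|z|}$. Consequently,
$$\int_{I_j}\varphi^2\tilde p\le V_j:=\frac{C\Delta^2}{K^2}\int_{I_j}(1+|z|)^6e^{-|z|}\,dz.$$
Here $\sum_jV_j\le C\Delta^2K^{-2}$, and (A.2) gives $\max_jV_j\le C\Delta^2K^{-3}$.

Let $\chi^2$ be the chi-squared divergence of the conditioned mixture from the conditioned true law of the sample. For known cutoffs, $\varphi$ is not random, so
$$1+\chi^2\le\Big(1+\sum_jV_j\Big)^N\le\exp\{C(\Delta/r)^2\}.$$
For unknown cutoffs, let $\varphi^*$ be an independent copy of $\varphi$ and put $X_j=\int_{I_j}\varphi\varphi^*\tilde p$. The $X_j$ are independent and $|X_j|\le V_j$. They have mean zero because $EW=G$. Moreover, $1+\sum_jX_j=\int(1+\varphi)(1+\varphi^*)\tilde p\ge0$. Hoeffding's lemma gives
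$$1+\chi^2=E\Big(1+\sum_jX_j\Big)^N\le\prod_jEe^{NX_j}\le\exp\Big(\frac{N^2}{2}\sum_jV_j^2\Big)\le\exp\{C(\Delta/r)^4\}.$$
Since $\mathrm{TV}\le(\chi^2)^{1/2}$, the claim follows when $\Delta\le r$. It is trivial when $\Delta>r$. ∎

*Proof of Lemma 7.* Suppose the candidate is true, with any allowed $w$. Fix an array and condition on which cell, if any, contains each study. The kept $y_i$ are then independent, with variances at most $1/4$. Write $\mu_i$ for their means, $\bar\mu_j$ for the average of the $\mu_i$ in cell $j$, and $\bar\mu$ for the overall average. By Chebyshev's inequality,
$$|\bar y-\bar\mu|\le t(Mn)^{-1/2}\le\beta^{1/2}\tag{A.4}$$
except with probability at most $1/(4t^2)$. We have $\mu_i=0$ in cells without a cutoff, and $\mu_i\ge0$ in all cells if $w$ is monotone. So (R1) and (R2) each reject with probability at most $1/(4t^2)$.

For (R3), put
$$S=\frac1M\sum_j\bar\mu_j^2,\qquad R=\frac1{Mn}\sum_j\sum_{i\text{ in cell }j}(\mu_i-\bar\mu_j)^2.$$
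At most $K$ of the $M=mK$ numbers $\bar\mu_j$ are non-zero. Hence $\bar\mu^2\le S/m$, by the Cauchy–Schwarz inequality.

We claim that $R\le\zeta^2$. This is clear if $\zeta=1$. Otherwise each $\log g_i$ varies by at most $\zeta$ on a cell $I$. Comparing log-odds shows that $\pi_i$ is within $\zeta/4$ of $1/2$, and that the conditional probability of $I^+$ is within $\zeta/4$ of $\int_{I^+}w/\int_Iw$. All $\mu_i$ in the cell are thus within $\zeta/2$ of a common value, which proves the claim.

Direct calculation gives $EU=S-R/(n-1)$. With $\xi_i=y_i-\mu_i$, we have
$$U-EU=\frac1{Mn(n-1)}\sum_j\Big\{2\sum_i(n\bar\mu_j-\mu_i)\xi_i+\sum_{i\ne i'}\xi_i\xi_{i'}\Big\},\tag{A.5}$$
where the inner sums run over cell $j$. The linear and quadratic parts are uncorrelated, so
$$\operatorname{Var}U\le\frac S{Mn}+\frac R{Mn(n-1)^2}+\frac1{8Mn(n-1)}\le\frac S{Mn}+\frac9{4Mn^2}.$$
Except with probability at most $t^{-2}$, it follows that
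$$|U-EU|\le t\Big(\frac S{Mn}\Big)^{1/2}+\frac{3t}{2nM^{1/2}}\le\frac S2+2\beta.$$
Then $S\le2U+4\zeta^2/n+4\beta$. Together with (A.4) and $m\ge2$, this gives
$$\bar y^2\le2S/m+2\beta\le4U/m+4\zeta^2/n+6\beta,$$
so (R3) does not reject.

The rules for window $m$ thus reject with probability at most $2t^{-2}=\alpha/\{m(m-1)\}$. These bounds sum to $\alpha$. ∎

Theorems 8 and 9 need two more lemmas. A superscript $0$ denotes evaluation at $(\theta_0,\tau_0)$. By (2.1), the error in the slope is
$$d_i(z):=\ell_i(z)-\ell_i^0(z)=k_i\{A+Bv_i(z)\},$$
where
$$A=\frac{\theta-\theta_0}{1+\tau^2},\quad B=\frac{\tau^2-\tau_0^2}{1+\tau^2},\quad k_i=\frac{\sigma_i(1+\tau^2)}{\sigma_i^2+\tau^2},\quad v_i(z)=\frac{\sigma_iz-\theta_0}{\sigma_i^2+\tau_0^2}.$$
There are constants $\Gamma\ge1$ and $m_0\ge2$ such that $w_0$ is a positive constant on $[m_0,\infty)$ and, for all candidates and all $i$,
$$\Gamma^{-1}\le k_i\le\Gamma,\qquad m/\Gamma\le v_i(z)\le\Gamma m\qquad(m\ge m_0,\ m\le z\le m+1).\tag{A.6}$$
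In these windows, under $P$ and given the cell memberships, we have $y_i=\xi_i+\mu_i$ with $\mu_i=\pi_i^0-\pi_i$. The centred variables $\xi_i=1[z_i\in I^+]-\pi_i^0$ do not depend on the candidate. Their mean satisfies $\bar\xi=O_P((Mn)^{-1/2})$.

**Lemma 11.** *There is a $c_0>0$ such that the following holds in every cell $I$ of every array. We have $|\pi_i-\pi_i^0|\le\min(1,h\sup_I|d_i|)$. If $\pm d_i\ge\delta>0$ on $I$, then $\pm(\pi_i-\pi_i^0)\ge c_0\min(1,h\delta)$.*

*Proof.* Since $h\le1/m$, the function $\log g_i^0$ varies on $I$ by at most a constant $C_0$ that does not depend on $m$ or $i$. In particular, $|\operatorname{logit}\pi_i^0|\le C_0$. Let $\psi$ be the antiderivative of $d_i$ that vanishes at the midpoint of $I$. Let $E_+$ and $E_-$ denote $g_i^0$-weighted averages over the right and left halves. Then
$$\operatorname{logit}\pi_i-\operatorname{logit}\pi_i^0=\log E_+e^\psi-\log E_-e^\psi.$$
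This is at most $h\sup_I|d_i|$ in absolute value. If $d_i\ge\delta$, it is at least $E_+\psi\ge e^{-C_0}h\delta/4$, by Jensen's inequality. The case $d_i\le-\delta$ is symmetric. Applying the logistic function gives the claims. ∎

**Lemma 12.** *If $K=O(K^*)$, then $\sup_{\mathcal C}(|A|+|B|)=O_P(r)$.*

*Proof.* Put $C_1=3\Gamma^4$. Fix integers $m_1\ge\max(m_0,32C_1^2/c_0^2)$ and $m_2\ge4\Gamma^2m_1$. Assign a window $m$ and a number $\delta$ to each candidate as follows.

- If $|A|\ge2\Gamma m_1|B|$, take $m=m_1$ and $\delta=|A|/(2\Gamma)$.
- Otherwise take $m=m_2$ and $\delta=m_2|B|/(2\Gamma^2)$.

By (A.6), one of the terms $A$ and $Bv_i$ is at least twice the other in absolute value throughout the assigned window. There, all $d_i$ have the same sign and $\delta\le|d_i|\le C_1\delta$. Also $|A|+|B|\le C\delta$.

Consider the fine array of the assigned window, and put $\rho=\min(1,h\delta)$. By Lemma 11, the $\mu_i$ have a common sign and
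$$c_0\rho\le|\mu_i|\le C_1\rho.$$
The true densities are uniformly bounded below on the two fixed windows. Chernoff's bound and a union bound over the cells therefore give $cN\le Mn\le N$ with probability tending to one, where $M\asymp K$.

We show that $\rho=O_P(r/K)$ uniformly over $\mathcal C$. Since $r/K\to0$ and $h\asymp1/K$, this gives $\delta=O_P(r)$, as required.

*Known cutoffs.* A candidate that passes (R2) satisfies
$$c_0\rho\le|\bar\xi|+t(Mn)^{-1/2}=O_P(N^{-1/2})=O_P(r/K).$$

*Unknown cutoffs.* The quadratic part of (A.5) does not depend on the candidate and is $O_P(\beta)$. Write $H(\mu)$ for the linear part, which must be bounded uniformly. Its coefficients are at most $2\|\mu\|_\infty/(Mn)$ in absolute value. For fixed $\mu$, Hoeffding's inequality shows that $|H(\mu)|\le\|\mu\|_\infty\beta^{1/2}$, except with conditional probability at most
$$2\exp(-Mn\beta/2)\le2\exp(-N^{\omega/2}/2).$$

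The vectors $\mu$ generated by all candidates have a $1/N$-net of size at most $N^C$ in the supremum norm. To see this, put $u_1=\theta/(1+\tau^2)$ and $u_2=1/(1+\tau^2)\in(0,1]$, so that
$$(a_i,b_i)=\frac{(u_1\sigma_i,\;u_2\sigma_i^2)}{1+u_2(\sigma_i^2-1)}.$$
On a fixed window, $\pi_i$ has bounded derivatives in $(a_i,b_i)$. It is therefore $CN^2$-Lipschitz in $(u_1,u_2)$ when $|u_1|\le N^2$. When $|u_1|>N^2$, every $\operatorname{logit}\pi_i$ has the sign of $u_1$ and absolute value at least $chN^2\ge c'N$. Two further net points cover these candidates.

We have $|H(\mu)-H(\mu')|\le2\|\mu-\mu'\|_\infty$ and $\beta\ge1/N$. A union bound over the net now shows that, with probability tending to one, all candidates satisfy
$$|H(\mu)|\le(\|\mu\|_\infty+1/N)\beta^{1/2}+2/N\le\|\mu\|_\infty^2+4\beta.$$
Since $EU\le\|\mu\|_\infty^2$, we obtain $U\le2C_1^2\rho^2+O_P(\beta)$ uniformly. Furthermore,
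$$\bar y^2\ge c_0^2\rho^2/2-\bar\xi^2,\qquad\zeta\le Ch+C_1\rho,\qquad h^2/n\le\beta.$$
A candidate that passes (R3) must therefore satisfy
$$\frac{c_0^2\rho^2}2\le\frac{8C_1^2\rho^2}m+\frac{8C_1^2\rho^2}n+O_P(\beta).$$
The first term on the right is at most $c_0^2\rho^2/4$, and $n\to\infty$ in probability. Thus $\rho=O_P(\beta^{1/2})=O_P(K^{1/4}N^{-1/2})=O_P(r/K)$. ∎

*Proof of Theorem 8.* It suffices to show that
$$\sup_{\mathcal C}B^+=O_P(r/L).\tag{A.7}$$
Indeed, $r/L\to0$ and $1+\tau^2=(1+\tau_0^2)/(1-B)$. So (A.7) gives $1+\tau^2\le2(1+\tau_0^2)$ throughout $\mathcal C$ with probability tending to one. Both claims then follow from (A.7) and Lemma 12.

For free weights, (A.7) is contained in Lemma 12. For monotone weights, use the coarse array with $m=\lfloor(\omega\log N)^{1/2}\rfloor$. Since $b_i^0\le1$, the true densities are at least $N^{-\omega/2-o(1)}$ on this window. By Chernoff's bound, $Mn\ge N^{1-\omega}$ with probability tending to one.

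Candidates in $\mathcal C$ with $B\le2\Gamma|A|/m$ have $B^+=O_P(r/L)$, by Lemma 12. For the others, (A.6) gives $d_i\ge mB/(2\Gamma^2)$ on the window. As $B<1$, Lemma 11 gives $\mu_i\le-c_0B/(2\Gamma^2)$. Passing (R1) then forces
$$\frac{c_0B}{2\Gamma^2}\le|\bar\xi|+t(Mn)^{-1/2}=O_P(mN^{(\omega-1)/2}).$$
This is $o_P(r/L)$, because $r\ge N^{\omega-1/2}$. ∎

*Proof of Theorem 9. Lower bound.* The cutoffs are well spread. Use the construction of Lemma 4 with $b=0$ and $a=a_0-(T+1)b_0$. Here $w$ is not random, and (3.2) holds by the same argument as before.

On any compact set, (A.1) equals $b_0T+O(1)$. So, uniformly on that set and where $p>0$,
$$\varphi(z)=-b_0T(z-z^\circ)+o(T/K),$$
where $z^\circ$ is the midpoint of the step containing $z$. This step has length $(1+o(1))/\{K\eta(z)\}$, apart from boundedly many shorter steps next to the jumps of $w_0$. Using (A.3) outside large compact sets, we get
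$$N\int\varphi^2\tilde p=(1+o(1))\frac{Nb_0^2T^2}{12K^2}\int\frac p{\eta^2}\longrightarrow(\gamma\kappa s)^2.$$

Also $\int\varphi\tilde p=0$ and $\sup_J|\varphi|\to0$. Under the conditioned true law, the log-likelihood ratio $\sum_i\log\{1+\varphi(z_i)\}$ is therefore asymptotically normal, with variance $(\gamma\kappa s)^2$ and mean $-(\gamma\kappa s)^2/2$. Le Cam's third lemma (van der Vaart, 1998), the Neyman–Pearson lemma and (3.2) give
$$\liminf P(D=\infty)\ge\Phi\big(\Phi^{-1}(1-\alpha)-\gamma\kappa s\big).$$
Let $\gamma\downarrow1$.

*Upper bound.* Fix $\varepsilon\in(0,\min(\alpha,1/4))$ and a large $Z$. Put $\lambda=(1-2\varepsilon)(2b_0\log N)^{1/2}$. Under (E) we may drop the index $i$ from $a_i$, $b_i$ and $d_i$. Call a candidate *steep* if $a-bz\le-\lambda$ for all $|z|\le Z+1$. Let $\mathcal C_\varepsilon$ be the set of Section 4 at level $\varepsilon$.

We first show that, with probability tending to one, every candidate in $\mathcal C_\varepsilon$ with $b\le\varepsilon b_0$ is steep. Take the coarse array with $m=\lfloor(1-\varepsilon)(2\log N/b_0)^{1/2}\rfloor$. On this window $p=N^{-(1-\varepsilon)^2+o(1)}$, so $n\ge N^\varepsilon$ with probability tending to one. Hence $|\bar\xi|+t(Mn)^{-1/2}=o_P(1/m)$. By Lemma 11, with probability tending to one, (R1) rejects every candidate that has $d\ge1$ throughout the window. The remaining candidates satisfy
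$$a-b(m+1)\le a_0-b_0m+1.$$
If also $b\le\varepsilon b_0$, then $a-bz\le-(1-\varepsilon)b_0m+O(1)\le-\lambda$ for $|z|\le Z+1$ and large $N$, as claimed.

We now add a single test of all steep candidates. Let $Y=\sum(z_i-z_i^\circ)$, summed over the studies whose steps meet $[-Z,Z]$. For large $N$, these steps lie in $[-Z-1,Z+1]$. Condition on the step of every study. Let $y^*$ be the $(1-\alpha+\varepsilon)$-quantile that $Y$ would have if each of these $z_i$ had density proportional to $e^{-\lambda z}$ on its step.

Under a steep candidate, each of these $z_i$ is smaller in the likelihood ratio order than under that exponential density. So $Y>y^*$ has probability at most $\alpha-\varepsilon$. Removing all steep candidates from $\mathcal C_\varepsilon$ when $Y>y^*$ therefore gives a confidence set of level $\alpha$.

Suppose $Y>y^*$. Outside an event of vanishing probability, every candidate in the new set has $b>\varepsilon b_0$, which bounds $\tau$. Lemma 12 then bounds $\theta$. Thus
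$$P(D=\infty)\le P(Y\le y^*)+o(1).$$

Let $V=\sum h_i^2/12$, where $h_i$ is the length of the step containing $z_i$ and the sum is over the same studies as in $Y$. Define $s_Z$ like $s$, but with the integral restricted to $[-Z,Z]$. The law of large numbers gives
$$\lambda V^{1/2}\to(1-2\varepsilon)\kappa s_Z$$
in $P$-probability. In particular $V\to0$.

Since $\lambda\max_ih_i\to0$, the conditional variance of $Y$ is $(1+o(1))V$ under both the exponential densities and $P$. The conditional mean is $-(1+o(1))\lambda V$ under the former. Under $P$ it is $O(V)=o_P(V^{1/2})$, as the true slope is bounded on these steps. The summands are $O(1/K)=o_P(V^{1/2})$, so Lindeberg's theorem applies under both laws. Consequently,
$$P(Y\le y^*)\to\Phi\big(\Phi^{-1}(1-\alpha+\varepsilon)-(1-2\varepsilon)\kappa s_Z\big).$$
Let $\varepsilon\downarrow0$ and $Z\to\infty$. Projecting the joint set gives the result for $\theta$ and for $\tau$. ∎
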